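\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\GG}{\mathbb G}
\newcommand{\WW}{\mathbb W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\title{\bf The rate of Gaussian approximation for quantile regression on inactivity time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate effects on the quantiles of inactivity time can be estimated under right
censoring by quantile regression with Kaplan--Meier weights. The estimated coefficients
are known to converge weakly, as a process in the quantile level, to a Gaussian process.
In this paper we determine the rate of this convergence in the supremum norm, up to
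logarithmic factors. The censoring distribution may have atoms or a singular part, and
the covariates may be discrete, continuous or mixed. The rate is
$n^{-1/2}\{1+\sup_{|J|\ge n^{-1/2}}\nu(J)/|J|^{1/2}\}$, where $J$ ranges over intervals
and $\nu$ is the distribution of the quantile level at which the censoring time falls.
The upper bound is a strong approximation, and the lower bound applies to every coupling.
The rate is $n^{-1/2}$ when the censoring distribution is H\"older continuous of order
$1/2$, it is $n^{-1/4}$ when $\nu$ has an atom, and every intermediate exponent occurs.
The estimating function, in contrast, always admits the rate $n^{-1/2}$.
\end{abstract}

\section{Introduction}

For a subject who experiences an event before a landmark $t_0$, the inactivity time is the
time that elapses between the event and $t_0$. Its quantiles summarize time-to-event data
in units of time lost. Balmert, Li, Peng and Jeong (2020) introduced a log-linear
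regression model for these quantiles and fitted it by weighting each observed event with
the inverse of a Kaplan--Meier estimate, in the manner of Peng and Fine (2009). Their main
theorem states that the estimator is consistent, and that the estimating function and the
estimator converge to Gaussian processes indexed by the quantile level. Simultaneous
inference over quantile levels rests on this approximation, but the theorem does not say
how accurate it is.

The usual way to quantify such a limit is to linearize the estimator. For unsmoothed
quantiles the linearization has an error of order $n^{-1/4}$, apart from logarithms
(Kiefer, 1970). This error is inherited by the strong approximation of the product-limit
quantile process (Aly et al., 1985) and by couplings for series quantile regression
(Belloni et al., 2019). Recent theory for censored quantile regression processes also
proceeds through uniform Bahadur representations (He et al., 2022; Huang et al., 2026).
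Without censoring one can do better. Portnoy (2012) adapted the dyadic construction of
Koml\'os et al.\ (1975) and approximated the regression quantile process at the rate
$n^{-a}$ for every $a<1/2$. He assumed smooth densities and a characteristic function
condition on the design which excludes lattice covariates. His proof starts from the exact
density of the regression quantile, and it does not cover weights that depend on the whole
sample. To our knowledge, neither a rate faster than $n^{-1/4}$ nor a lower bound has been
obtained for the Kaplan--Meier weighted process.

In this paper we give both. It turns out that the nearly root-$n$ rate of the uncensored
problem does not always survive censoring. The best possible rate is governed by the
concentration of one measure on the scale of quantile levels, and it can be any power of
$n$ between $n^{-1/2}$ and $n^{-1/4}$.

The proof replaces the observations by Gaussian vectors one at a time, as in Lindeberg's
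method, but does so inside the estimating equation. The effect of each replacement is
written as a small displacement of the solution. The idea of obtaining such a displacement
from a Gaussian component is taken from Ledoux et al.\ (2015) and Bonis (2020), and the
coarse-to-fine order in which we treat coordinates is that of Koml\'os et al.\ (1975). The
leading term of the displacement yields both the upper and the lower bound.

In Section 2, we state the model and define the measure that determines the rate. In
Section 3, we describe the estimator and give the main theorem. Section 4 evaluates the
rate in examples, Section 5 applies it to simultaneous bands, and Section 6 concludes. The
theorem is proved in the Appendices.

\section{Quantile Inactivity Time Function}

Let $(T_i,C_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(T,C,Z)$. Here $T\ge0$ is
the event time, $C\ge0$ is the censoring time, and $Z\in\mathbb R^d$, $d=p+1$, is a
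covariate vector whose first component is 1. We observe $\cD_i=(Y_i,\Delta_i,Z_i)$, where
$Y_i=\min(T_i,C_i)$ and $\Delta_i=\one(T_i\le C_i)$. Write
\[
G(t)=P(C\ge t),\qquad r(t)=P(Y\ge t),\qquad \pi(z)=P(T<t_0\mid Z=z).
\]
On $\{T<t_0\}$ let $R=\log(t_0-T)$. Let $f(\cdot|z)$ be the conditional subdensity of $R$
on this event, so that its total mass is $\pi(z)$. The model specifies that the
$\lambda$-quantile of $R$, given $Z$ and $T<t_0$, is $Z'\beta_\lambda$:
\begin{equation}\label{model}
\int_{-\infty}^{Z'\beta_\lambda}f(v|Z)\,dv=\lambda\pi(Z)\quad\text{a.s.},
\qquad\lambda\in\Lambda_0=[\underline\lambda,\overline\lambda]\subset(0,1).
\end{equation}
The landmark is fixed and is omitted from the notation. We study levels in an interval
$\Lambda=[\lambda_L,\lambda_U]$ with
$\underline\lambda<\lambda_L<\lambda_U<\overline\lambda$.

The censoring time can be placed on the same scale. Put $R^C=\log(t_0-C)$ if $C<t_0$ and
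$R^C=-\infty$ otherwise, and define
\[
\nu([\lambda,\lambda^*])=P(Z'\beta_\lambda\le R^C\le Z'\beta_{\lambda^*}).
\]
Under the conditions of the theorem below, $\lambda\mapsto Z'\beta_\lambda$ is continuous
and strictly increasing. Thus $\nu$ is a measure on $\Lambda_0$ of mass at most one,
namely the distribution of the quantile level at which $C$ falls. For an interval
$\Lambda^*\subset\Lambda_0$, let
\[
\rho_n(\Lambda^*)=1+\sup\left\{\frac{\nu(J)}{|J|^{1/2}}:
J\subset\Lambda^*\text{ a closed interval of length }|J|\ge n^{-1/2}\right\}.
\]
Always $1\le\rho_n\le1+n^{1/4}$. Mass close to an endpoint of $\Lambda$ needs a little
room, so we use the intervals
$\Lambda_n^{\pm}=[\lambda_L\mp n^{-1/3},\lambda_U\pm n^{-1/3}]$.

\section{Estimation and Inference}

Let $\hat G$ be the left-continuous Kaplan--Meier estimator of $G$. Put
$\delta_i=\one(Y_i<t_0,\Delta_i=1)$, $w_i=\delta_i/G(Y_i)$ and
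$\hat w_i=\delta_i/\hat G(Y_i)$. The estimator $\hat\beta_\lambda$ of Balmert et al.\
(2020) minimizes
\[
b\mapsto\sum_{i=1}^n\hat w_i(R_i-Z_i'b)\{\lambda-\one(R_i<Z_i'b)\}.
\]
We take a measurable choice of a basic solution, that is, one that fits exactly $d$
observed events with linearly independent covariates, as the simplex algorithm does. If
there is none, we set $\hat\beta_\lambda=0$. The estimating function and the coefficient
process are
\[
Q_n(\lambda,b)=n^{-1/2}\sum_{i=1}^n\hat w_iZ_i\{\one(R_i\le Z_i'b)-\lambda\},
\qquad W_n(\lambda)=\sqrt n(\hat\beta_\lambda-\beta_\lambda).
\]
To describe their limits, define the censoring martingale and its integral
\[
M_i(t)=\one(Y_i\le t,\Delta_i=0)-\int_{[0,t]}\one(Y_i\ge s)\frac{P(C\in ds)}{G(s)},
\qquad a_i(t)=\int_{[0,t)}\frac{dM_i(s)}{r(s+)},
\]
and, with $j\ne i$,
\[
\zeta_{1i}(\lambda)=w_iZ_i\{\one(R_i\le Z_i'\beta_\lambda)-\lambda\},\qquad
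\zeta_{2i}(\lambda)=E\{a_i(Y_j)\zeta_{1j}(\lambda)\mid\cD_i\},\qquad
\zeta_i=\zeta_{1i}+\zeta_{2i}.
\]
These are the influence functions of Balmert et al.\ (2020), with two adjustments. The
influence function of $\hat G(t)$ is $-G(t)a_i(t)$, with a minus sign, and $r(s+)$ replaces
$r(s)$ to allow for atoms of $C$. Let $\GG$ be the continuous centered Gaussian process on
$\Lambda$ with covariance $E\{\zeta_i(\lambda)\zeta_i(\lambda^*)'\}$, and put
\[
B_\lambda=E\{ZZ'f(Z'\beta_\lambda|Z)\},\qquad \WW(\lambda)=-B_\lambda^{-1}\GG(\lambda).
\]
Write $\|\cdot\|_\Lambda$ for the supremum norm over $\Lambda$. We measure weak convergence
by the bounded Lipschitz distance
\[
d_n=\sup_F|EF(W_n)-EF(\WW)|,
\]
where $F$ is bounded by 1, is 1-Lipschitz for $\|\cdot\|_\Lambda$, and is such that
$F(W_n)$ is measurable.

\begin{theorem}
Assume model \eqref{model} and the regularity conditions that
(i) $C$ is independent of $(T,Z)$ and $P(Y\ge t_0)>0$,
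(ii) $Z$ is bounded and $E(ZZ')$ is nonsingular, and
(iii) $T$ has a uniformly bounded conditional density given $Z$, and there is $\kappa>0$
such that, for almost every $z$, $f(\cdot|z)$ is at least $\kappa$ and is
$\kappa^{-1}$-Lipschitz on
$[z'\beta_{\underline\lambda}-\kappa,\,z'\beta_{\overline\lambda}+\kappa]$.
Then the following hold for every $q>0$ and all sufficiently large $n$.
\begin{enumerate}
\item $P(\|W_n\|_\Lambda>c\log n)\le n^{-q}$ for a constant $c$. In particular,
$\hat\beta_\lambda\to\beta_\lambda$ a.s., uniformly on $\Lambda$.
\item On an extension of the probability space there is a copy $\GG_n$ of $\GG$ with
\[
P\left\{\sup_{\lambda\in\Lambda}|Q_n(\lambda,\beta_\lambda)-\GG_n(\lambda)|
>\frac{(\log n)^{25}}{\sqrt n}\right\}\le n^{-q}.
\]
\item On an extension of the probability space there is a copy $\WW_n$ of $\WW$ with
\begin{equation}\label{upper}
P\left\{\|W_n-\WW_n\|_\Lambda>\frac{\rho_n(\Lambda_n^+)}{\sqrt n}(\log n)^{25}\right\}
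\le n^{-q}.
\end{equation}
Moreover, for a constant $c_p$ depending only on $p$,
\begin{equation}\label{twosided}
\frac{\rho_n(\Lambda_n^-)}{\sqrt n}(\log n)^{-c_p}\le d_n\le
\frac{2\rho_n(\Lambda_n^+)}{\sqrt n}(\log n)^{25}.
\end{equation}
\end{enumerate}
\end{theorem}

Any coupling with $P(\|W_n-\WW_n\|_\Lambda>\epsilon)\le\epsilon$ gives
$d_n\le3\epsilon$. The lower bound in \eqref{twosided} therefore limits every
construction, and it holds for each distribution that satisfies the conditions.

Condition (i) does not require an atom of $C$ at the end of follow-up. Condition (iii) asks
for more than the bounded density of Balmert et al.\ (2020). Some smoothness is needed for
a rate even without censoring or covariates, since a sample quantile is the image of a
uniform order statistic under the quantile function. No continuity is required of $G$ or of
the distribution of $Z$.

The difference between parts 2 and 3 has a simple informal explanation. The local variance
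of $W_n$ involves $1/G$ at the \emph{fitted} quantile, which is displaced from the true one
by a random amount of order $n^{-1/2}$. The increment of $W_n$ over an interval $J$ has
variance of order $|J|$, and the displacement changes this variance by about
$n^{-1/2}\nu(J)$. Its standard deviation therefore fluctuates by about
$n^{-1/2}\nu(J)/|J|^{1/2}$. A Gaussian process cannot reproduce this, because its
conditional variances are not random.

Part 1 is proved in Appendix A. Appendix B analyzes the replacement of one observation.
The upper bounds are derived from it in Appendix C, and the lower bound in Appendix D.

\section{Examples}

We say that the rate is $n^{-a}$ if $n^ad_n$ lies between two fixed powers of $\log n$ for
all large $n$.

\begin{corollary}\label{cor1}
Assume the conditions of the Theorem.
\begin{enumerate}
\item[(a)] If $G$ is H\"older continuous of order $1/2$ on $(0,t_0)$, the rate is
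$n^{-1/2}$, whatever the distribution of $Z$.
\item[(b)] If $Z'\beta_\lambda$ has a density bounded uniformly in $\lambda\in\Lambda_0$,
the rate is $n^{-1/2}$, whatever $G$.
\item[(c)] If $P(Z=z)>0$ and $P\{C=t_0-\exp(z'\beta_\lambda)\}>0$ for some $z$ and some
$\lambda\in(\lambda_L,\lambda_U)$, the rate is $n^{-1/4}$.
\item[(d)] For $p=0$ and each $a\in(1/4,1/2)$, there is a continuous censoring
distribution for which the rate is $n^{-a}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $J=[\lambda,\lambda^*]$. By \eqref{order} below, the event defining $\nu(J)$ confines
$C$, given $Z$, to an interval of length $O(|J|)$. It also confines $Z'\beta_\lambda$,
given $C$, to such an interval. Hence $\rho_n=O(1)$ in (a) and (b). In (c), $\nu$ has an
atom at $\lambda$, so $\rho_n(\Lambda_n^\pm)$ is of order $n^{1/4}$. For (d), let
$C=t_0-\exp(\beta_U)$ with probability $1/2$, where $U$ has the uniform distribution on a
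self-similar Cantor set of dimension $s=2a-1/2$ inside $(\lambda_L,\lambda_U)$. Otherwise
let $C$ be uniform on $(t_0,t_0+1)$. Then $\sup_{|J|=\ell}\nu(J)$ is of order $\ell^s$,
and $\rho_n(\Lambda_n^\pm)$ is of order $n^{1/4-s/2}=n^{1/2-a}$.
\end{proof}

For instance, consider a two-arm trial with Weibull event times and follow-up reaching
beyond $t_0$. With uniform censoring the rate is $n^{-1/2}$. If subjects instead drop out
at scheduled visits, and one such visit falls strictly inside the range of quantiles under
study, the rate is $n^{-1/4}$.

\section{Application}

Simultaneous bands for a linear combination $e'\beta_\lambda$, $e\neq0$, are based on the
statistic
\[
V(W_n)=\sup_{\lambda\in\Lambda}
\frac{|e'W_n(\lambda)|}{[\mathrm{var}\{e'\WW(\lambda)\}]^{1/2}}.
\]

\begin{corollary}
Under the conditions of the Theorem,
\[
\sup_x|P\{V(W_n)\le x\}-P\{V(\WW)\le x\}|
=O\{n^{-1/2}\rho_n(\Lambda_n^+)(\log n)^{25}\}.
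\]
\end{corollary}

\begin{proof}
The variances are bounded away from zero by \eqref{bridge} below, so $V$ is Lipschitz. A
bounded separable centered Gaussian process $X$ with unit variances satisfies
$\sup_xP(|\sup|X|-x|\le\epsilon)\le4\epsilon(E\sup|X|+1)$ (Chernozhukov et al., 2014,
Corollary 2.1). Combine this inequality with \eqref{upper}.
\end{proof}

In cases (a) and (b) of Corollary \ref{cor1}, the Gaussian approximation thus contributes
an error of nearly root-$n$ order to the coverage of a band. Estimation of the covariance
contributes a separate error, which is not included here.

\section{Conclusions}

We have determined, up to logarithmic factors, the rate in the functional limit theorem for
quantile regression on inactivity time. The rate is nearly root-$n$ when the distribution
function of the censoring level is H\"older continuous of order $1/2$. It deteriorates to
$n^{-1/4}$ as that distribution becomes more concentrated.

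The powers of $\log n$ are crude, and the bounds identify orders of magnitude rather than
usable constants. The landmark and the number of covariates are fixed, and a separate
coupling is constructed for each $n$. We have not studied the accuracy of perturbation
resampling.

\begin{center}
{\bf Appendix A: Consistency of $\hat\beta_\lambda$ and Linearization of the Weights}
\end{center}

Throughout the Appendices $n$ is large, $L=\log n$ and $h=L^2/\sqrt n$. The constants in
$\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the law of $(T,C,Z)$, $t_0$, $\Lambda$
and $\Lambda_0$. A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$,
uniformly in the other indices. An event holds \emph{with overwhelming probability}
(w.o.p.) if its complement has negligible probability. Polynomially many such events hold
simultaneously w.o.p.

By \eqref{model} and (iii), $\pi(Z)\asymp1$ and
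\begin{equation}\label{order}
Z'(\beta_{\lambda^*}-\beta_\lambda)\asymp\lambda^*-\lambda
\qquad(\lambda<\lambda^*\text{ in }\Lambda_0).
\end{equation}
By (ii), $\beta_\lambda$ is then Lipschitz, so \eqref{model} and \eqref{order} hold almost
surely for all levels at once. The matrices $B_\lambda$ and $B_\lambda^{-1}$ are bounded
and Lipschitz.

Drop the subscript $i$ for a generic observation $x$, and put
$\psi(\lambda)=\zeta_2(\lambda)-\lambda wZ$. Substituting $v=z'\beta_\omega$, for which
$f(v|z)dv=\pi(z)d\omega$, shows that $\psi(\lambda)$ is the sum of an affine function with
bounded coefficients and
\[
\int_{\lambda_L}^{\lambda}\int\pi(z)\,z\,a(t_0-e^{z'\beta_\omega})\,P(Z\in dz)\,d\omega .
\]
The function $a$ is bounded on $[0,t_0]$, so $\psi$ is bounded and Lipschitz, uniformly in
$x$. If $\delta=1$, then $|a(t^*)-a(t)|\lesssim P(t\le C<t^*)$ for $t<t^*\le t_0$. In that
case the inner integral oscillates by $O\{\nu(J)\}$ as $\omega$ ranges over $J$, whence
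\begin{equation}\label{second}
|\psi(\lambda)-\tfrac12\psi(\lambda-\ell)-\tfrac12\psi(\lambda+\ell)|
\lesssim\ell\,\nu([\lambda-\ell,\lambda+\ell])\qquad\text{if }\delta=1 .
\end{equation}
Define
\[
\phi_\lambda(x;b)=wZ\one(R\le Z'b)+\psi(\lambda),\qquad
\mu_\lambda(b)=E\phi_\lambda(\cD_1;b),\qquad
\bar\phi_\lambda=\phi_\lambda-\mu_\lambda .
\]
Then $\phi_\lambda(x;\beta_\lambda)=\zeta(\lambda)$. Since $E\zeta_2=0$ and
$E(w\mid T,Z)=\one(T<t_0)$, we have, for $b$ near $\beta_\lambda$,
\begin{equation}\label{mu}
\mu_\lambda(b)=B_\lambda(b-\beta_\lambda)+O(|b-\beta_\lambda|^2).
\end{equation}

\begin{lemma}\label{emp}
W.o.p., for all $m\le n$, $u\ge0$, $\lambda,\lambda^*\in\Lambda$, and $b,b^*$ in a fixed
bounded set,
\begin{gather}
\#\{i:\delta_i=1,\ |R_i-Z_i'b|\le u\}\lesssim nu+L^2,\label{count}\\
\Big|\sum_{i\le m}\bar\phi_\lambda(\cD_i;b)\Big|\lesssim L\sqrt n,\label{size}\\
\Big|\sum_{i\le m}\{\bar\phi_\lambda(\cD_i;b)-\bar\phi_{\lambda^*}(\cD_i;b^*)\}\Big|
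\lesssim L(n|\lambda-\lambda^*|+n|b-b^*|)^{1/2}+L^2.\label{osc}
\end{gather}
\end{lemma}

\begin{proof}
By Bernstein's inequality, a sum of independent centered variables bounded by $A$, with
total variance $V$, is $O(L\sqrt V+AL^2)$ w.o.p. Since $f$ is bounded, each event counted
in \eqref{count} has probability $O(u)$, and each summand in \eqref{osc} has variance
$O(|\lambda-\lambda^*|+|b-b^*|)$. The bounds therefore hold on nets of mesh $1/n$.
Enlarging $u$ by $O(1/n)$ extends \eqref{count} to all arguments. By \eqref{count} and the
Lipschitz property of $\psi$ and $\mu$, moving to the nearest net point changes the other
sums by $O(L^2)$.
\end{proof}

\begin{lemma}\label{lin}
Put $\hat y(\lambda)=nB_\lambda(\hat\beta_\lambda-\beta_\lambda)$. W.o.p., uniformly in
$\lambda,\lambda^*\in\Lambda$ and $|b-\beta_\lambda|\le h$,
\begin{gather}
\sqrt n\,Q_n(\lambda,b)=\sum_{i=1}^n\phi_\lambda(\cD_i;b)+O(L^6),\label{Qlin}\\
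\hat y(\lambda)+\sum_{i=1}^n\bar\phi_\lambda(\cD_i;\hat\beta_\lambda)=O(L^6),\label{root}\\
|\hat y(\lambda)|\lesssim L\sqrt n,\qquad
|\hat y(\lambda)-\hat y(\lambda^*)|\lesssim L(n|\lambda-\lambda^*|)^{1/2}+L^6.\label{ymod}
\end{gather}
\end{lemma}

\begin{proof}
We first derive a Kaplan--Meier expansion of the type given by Major and Rejt\H{o} (1988).
Two inequalities of Burkholder (1984, 1988) are used, for $q\ge2$. Integrating a
predictable process bounded by 1 against a martingale increases its $L^q$ norm by a factor
of at most $q-1$. Also, martingale differences $X_j$ satisfy
$\|\sum X_j\|_q\le(q-1)(\sum\|X_j\|_q^2)^{1/2}$.

Let $A_n=n^{-1}\sum_ia_i$. Hoeffding's inequality gives
$\|A_n(t_0)\|_q\lesssim(q/n)^{1/2}$. Take $q=L^2$. The first inequality of Burkholder,
with those of Doob and Markov, shows that a predictable process $k$ with
$|k|\le\epsilon$ satisfies
\begin{equation}\label{burk}
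\sup_{t\le t_0}\Big|\int_{[0,t)}k\,dA_n\Big|\lesssim\epsilon L^3/\sqrt n\qquad\text{w.o.p.}
\end{equation}
Let $r_n(s)=n^{-1}\sum_i\one(Y_i\ge s)$. By the Dvoretzky--Kiefer--Wolfowitz inequality,
$\sup|r_n-r|\le L/\sqrt n$ w.o.p. As $T$ is continuous, $G(s+)/G(s)=r(s+)/r(s)$, and the
Duhamel identity for product integrals reads
\[
\frac{\hat G(t)}{G(t)}-1=-\int_{[0,t)}k_n\,dA_n,\qquad k_n=\frac{\hat G\,r}{G\,r_n}.
\]
Apply \eqref{burk} to $k_n$ truncated at a large constant. It follows that $\hat G/G-1$,
and hence $k_n-1$, is uniformly $O(L^3/\sqrt n)$ w.o.p. Apply it again to $k_n-1$ truncated
at that level. This gives $\hat G/G=1-A_n+O(L^6/n)$, and so
\[
\hat w_j=w_j\{1+A_n(Y_j)\}+O(L^6/n),\qquad \sup_{t\le t_0}|A_n(t)|\lesssim L^3/\sqrt n .
\]
In the terms containing $A_n(Y_j)$ we may replace $b$ by $\beta_\lambda$, at a cost of
$O(L^5)$ by \eqref{count}. To prove \eqref{Qlin} it remains to bound
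\[
n^{-1}\sum_{i,j}\{a_i(Y_j)\zeta_{1j}(\lambda)-\zeta_{2i}(\lambda)\}.
\]
The diagonal contributes $O(1)$. For $i\ne j$ the summand is bounded and has mean zero
given either observation. Grouping by $\max(i,j)$ yields martingale differences whose $L^q$
norms are $O(\sqrt{qn})$, by Hoeffding's inequality. The second inequality of Burkholder
shows that the display is $O(L^3)$ w.o.p. Uniformity in $\lambda$ follows from a net of
mesh $1/n$ and \eqref{count}.

By \eqref{Qlin}, \eqref{mu} and \eqref{size}, $(b-\beta_\lambda)'Q_n(\lambda,b)>0$
whenever $|b-\beta_\lambda|=h$. Since $\sqrt nQ_n$ is a subgradient of the convex
objective, every minimizer lies within $h$ of $\beta_\lambda$. In particular, a basic
solution exists. At a minimizer, $\sqrt nQ_n$ differs from the subgradient $0$ only through
the observations fitted exactly, and there are $O(L^2)$ of them by \eqref{count}. This
proves \eqref{root}, and \eqref{size} then gives the first bound in \eqref{ymod}. Finally,
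by \eqref{root} and \eqref{osc}, $u=|\hat y(\lambda)-\hat y(\lambda^*)|$ satisfies
$u\lesssim L(n|\lambda-\lambda^*|+u)^{1/2}+L^6$. This implies the second bound.
\end{proof}

Part 1 of the Theorem follows from \eqref{ymod} and the Borel--Cantelli lemma.

\begin{center}
{\bf Appendix B: Replacement of One Observation}
\end{center}

\paragraph{Coordinates.}
Fix $I=[\lambda_1,\lambda_2]\subset\Lambda$ and an integer $K\ge1$. Let
$\cT_0=\{\lambda_1\}$ and $\ell_0=1$. For $1\le k\le K$, let $\cT_k$ be the grid that
divides $I$ into cells of length $\ell_k=2^{1-k}|I|$. We assume $n\ell_K\ge L^{40}$, so
that $K\lesssim L$. The point $\lambda_1$ has \emph{generation} 0, and the points of
$\cT_k\setminus\cT_{k-1}$ have generation $k$. There are at most $1/\ell_k$ points of
generation $k$.

For $y:\cT_K\to\mathbb R^d$ define the coordinates
\[
y[\lambda_1]=y(\lambda_1),\qquad y[\lambda_2]=y(\lambda_2)-y(\lambda_1),\qquad
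y[\lambda]=y(\lambda)-\tfrac12y(\lambda-\ell_k)-\tfrac12y(\lambda+\ell_k),
\]
the last for $\lambda$ of generation $k\ge2$. Put $I_{\lambda_2}=I$, and
$I_\lambda=[\lambda-\ell_k,\lambda+\ell_k]$ for $k\ge2$. \emph{Inner products and
covariance matrices refer to the coordinates $y[\lambda]$, whereas
$\|y\|=\max_\lambda|y(\lambda)|$ refers to the values.} We have
$\|y\|\le(K+1)\max_\lambda|y[\lambda]|$.

Let $\Pi_k$ denote linear interpolation from $\cT_k$, with $\Pi_0$ the constant extension
and $\Pi_{-1}=0$. For $0\le s\le1$, put $\Pi_{k,s}=(1-s)\Pi_{k-1}+s\Pi_k$. This operator
multiplies the coordinates of generations below, equal to and above $k$ by $1$, $s$ and
$0$, respectively. It does not increase $\|\cdot\|$, and it uses only the values on
$\cT_k$.

Let $\Gamma$ be the covariance matrix of $\zeta$ restricted to $\cT_K$. Since
$E(\zeta_2\mid T,Z)=0$, the covariance of $\zeta$ dominates that of $E(\zeta_1\mid T,Z)$,
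which is
\begin{equation}\label{bridge}
\{\min(\lambda,\lambda^*)-\lambda\lambda^*\}\,E\{\pi(Z)ZZ'\}.
\end{equation}
On $[0,\lambda_U]$, the covariance of the Brownian bridge dominates $1-\lambda_U$ times
that of Brownian motion, by the Cauchy--Schwarz inequality. The coordinates of Brownian
motion are independent, with variances $\asymp\ell_k$. Hence, for $0\le m\le n$,
\begin{equation}\label{Sigma}
\Sigma_m:=(n-m)\Gamma+L^6\,\Id\ \gtrsim\ \mathrm{diag}(\sigma_k^2),\qquad
\sigma_k^2:=(n-m)\ell_k+L^6\ge(n-m+1)\ell_k ,
\end{equation}
where $k$ is the generation of the coordinate. The dependence of $\sigma_k$ on $m$ is
suppressed. Let $N_m\sim N(0,\Sigma_m)$ be independent of the data. Its component with
covariance $L^6\Id$ has norm $O(L^5)$ w.o.p.

\paragraph{Hybrid equations.}
Let $\varpi:\mathbb R^d\to\mathbb R^d$ be smooth, with derivative $O(1)$, such that
$|\varpi|\le2L^2\sqrt n$ and $\varpi(y)=y$ for $|y|\le L^2\sqrt n$. Let $\mathcal K$ be a
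fixed smooth distribution function of a law on $[-1,1]$, and put $\eta=L^{20}/n$. For
$y\in\mathbb R^d$, define
\[
b_\lambda(y)=\beta_\lambda+n^{-1}B_\lambda^{-1}\varpi(y),\qquad
g_\lambda(x;y)=wZ\,\mathcal K\Big(\frac{Z'b_\lambda(y)-R}{\eta}\Big)+\psi(\lambda).
\]
Let $\bar g_\lambda(x;y)=g_\lambda(x;y)-Eg_\lambda(\cD_1;y)$ and
$S_{m,\lambda}(y)=\sum_{i\le m}\bar g_\lambda(\cD_i;y)$. W.o.p., for all $m$, $y$ and
$\lambda\in\cT_K$,
\begin{equation}\label{smooth}
\Big|S_{m,\lambda}(y)-\sum_{i\le m}\bar\phi_\lambda(\cD_i;b_\lambda(y))\Big|
\lesssim L^{20},\qquad |\nabla S_{m,\lambda}(y)|\lesssim L^{-9}.
\end{equation}
The first bound follows from \eqref{count}. For the second, $\nabla_yg_\lambda$ is
$O(L^{-20})$ and vanishes outside an event of probability $O(\eta)$. The total variance is
thus $O(L^{-20})$, and Bernstein's inequality on a polynomially fine net of values of $b$
applies.

Let $\mathcal E_m$ be the event that \eqref{size}, \eqref{osc} and \eqref{smooth} hold for
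the sums of length $m$. On $\mathcal E_m$ the equations
\[
y(\lambda)+S_{m,\lambda}(y(\lambda))+N(\lambda)=0,\qquad\lambda\in\cT_K,
\]
have a unique solution $y=\Psi_m(N)$ for every $N$. Off $\mathcal E_m$, set
$\Psi_m(N)=-N$. The map $\Psi_m$ acts separately on each value $N(\lambda)$, as a
diffeomorphism with derivative $-\Id+O(L^{-9})$. Put
\[
y_m=\Psi_m(N_m),\qquad z_m=\Psi_{m-1}(N_m).
\]
Then $y_0=-N_0$ is Gaussian. At the other end, \eqref{root}, \eqref{ymod} and
\eqref{smooth} give
\begin{equation}\label{ends}
\|y_n-\hat y\|\lesssim L^{20}\qquad\text{w.o.p.}
\end{equation}

Let $\cG$ be the set of $y$ such that
\[
|y(\lambda)|\le L^2\sqrt n,\qquad
|y(\lambda)-y(\lambda^*)|\le L^2(n|\lambda-\lambda^*|)^{1/2}
\qquad(\lambda,\lambda^*\in\cT_K).
\]
At step $m$, call $N$ \emph{regular} if $\Psi_{m-1}(N)\in\cG$ and
$|(\Sigma_m^{-1}N)[\lambda]|\le L/\sigma_k$ for all $k$ and all $\lambda$ of generation
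$k$. We claim that
\begin{equation}\label{stable}
\text{w.o.p., $N_m+c$ is regular for all $c$ with $\|c\|\le L$ and $c'\Sigma_m^{-1}c\le1$.}
\end{equation}
Indeed, $E|\zeta(\lambda)-\zeta(\lambda^*)|^2\lesssim|\lambda-\lambda^*|$, so w.o.p.\ $N_m$
satisfies the inequalities defining $\cG$ with $O(L)$ in place of $L^2$. The same is true
of $z_m$, by the argument for \eqref{ymod} together with \eqref{smooth} and
$n\ell_K\ge L^{40}$. The shift $c$ moves $z_m$ by at most $2L$. Next,
$\Sigma_m^{-1}N_m$ has covariance $\Sigma_m^{-1}\lesssim\mathrm{diag}(\sigma_k^{-2})$, so
w.o.p.\ its coordinates are at most $L/(2\sigma_k)$. By the Cauchy--Schwarz inequality the
shift changes them by $O(1/\sigma_k)$. This proves \eqref{stable}.

\paragraph{The scores along a path in $\cG$.}
Fix $y\in\cG$, and abbreviate $b_\lambda=b_\lambda(y(\lambda))$ and
$\theta_\lambda=b_\lambda-\beta_\lambda$. For $\lambda<\lambda^*$ in $\cT_K$,
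\begin{equation}\label{theta}
|\theta_\lambda|\lesssim h,\qquad
|\theta_{\lambda^*}-\theta_\lambda|\lesssim h(\lambda^*-\lambda)^{1/2},\qquad
Z'(b_{\lambda^*}-b_\lambda)\asymp\lambda^*-\lambda .
\end{equation}
The last relation follows from \eqref{order} and $h\le L^{-18}\ell_K^{1/2}$. Thus the
hyperplanes $R=Z'b_\lambda$ are ordered, and their distances are much larger than $\eta$.
The \emph{slab} of $[\lambda,\lambda^*]$ is the set of observations with $\delta=1$ and
$Z'b_\lambda<R\le Z'b_{\lambda^*}$. Its probability is $O(\lambda^*-\lambda)$.

Write the vector $\bar\phi=(\bar\phi_\lambda(x;b_\lambda))_{\lambda\in\cT_K}$ as
\[
\bar\phi=\alpha+\psi-\mu,\qquad\alpha(\lambda)=wZ\one(R\le Z'b_\lambda),\qquad
\mu(\lambda)=\mu_\lambda(b_\lambda),
\]
and let $\Gamma^y$ be its covariance matrix. For $y=0$ we have $\bar\phi=\zeta$ and
$\Gamma^0=\Gamma$. Let $\lambda$ have generation $k$. Then $|\psi[\lambda]|\lesssim\ell_k$,
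and \eqref{mu} gives $|\mu[\lambda]|\lesssim h\ell_k^{1/2}\le\ell_k$. For $k\ge1$,
$\alpha[\lambda]$ vanishes outside the slab of $I_\lambda$, and the slabs of one generation
are disjoint. Writing $E_x$ for expectation over a new observation, we obtain
\begin{equation}\label{bv}
E_x|\bar\phi[\lambda]|\lesssim\ell_k,\qquad
\sum_{\lambda\text{ of generation }k}|\bar\phi[\lambda]|\lesssim1 .
\end{equation}

\begin{lemma}\label{step}
For $1\le m\le n$ there is a random vector $u_m$ such that, for every bounded Lipschitz
$F$,
\begin{equation}\label{flow}
EF(y_m)-EF(y_{m-1})=E\{DF(z_m)\,D\Psi_{m-1}(N_m)\,u_m\}
+\{\sup|F|+\mathrm{Lip}(F)\}\times\text{negligible}.
\end{equation}
It vanishes unless $\mathcal E_{m-1}$ holds and $N_m$ is regular. In that case, with
$\xi=\Sigma_m^{-1}N_m$ and $\lambda$ of generation $k$,
\begin{equation}\label{vel}
u_m[\lambda]=\{(\Gamma^{z_m}-\Gamma)\Pi_{k,1/2}\,\xi\}[\lambda]
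+O\Big(\eta+\frac{L^4}{n-m+1}\Big).
\end{equation}
Also, $\|y_m-z_m\|\lesssim1$ w.o.p.
\end{lemma}

\begin{proof}
Condition on the first $m-1$ observations, assume $\mathcal E_{m-1}$, and write
$\Psi=\Psi_{m-1}$, $\Sigma=\Sigma_m$ and $\tilde F=F\circ\Psi$.

\emph{Step 1: both hybrids are shifts of $N_m$.} For an observation $x$, let $e=e_x(N)$
solve $e(\lambda)=\bar g_\lambda(x;\Psi(N+e)(\lambda))$, $\lambda\in\cT_K$. Since $\bar g$
is bounded and has derivative $O(L^{-20})$, the solution is unique, bounded and smooth in
$N$. The value $e(\lambda)$ depends only on $N(\lambda)$, with a derivative $De(\lambda)$
of norm at most $1/2$. On $\mathcal E_m$ we have $y_m=\Psi\{N_m+e_{\cD_m}(N_m)\}$, which
gives the last assertion. On the other hand, $y_{m-1}$ has the law of $\Psi(N_m+\gamma)$,
where $\gamma\sim N(0,\Gamma)$ is independent of $N_m$.

\emph{Step 2: change of variables.} For either shift, $e=e_x(N^\circ)$ or $e=\gamma$,
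\[
\tilde F(N^\circ+e)-\tilde F(N^\circ)=\sum_{k=0}^K\int_0^1
D\tilde F(N^\circ+c)\,(\Pi_k-\Pi_{k-1})e\;ds,\qquad c=\Pi_{k,s}e .
\]
For fixed $k$, $s$ and $x$ (or $\gamma$), the map $N^\circ\mapsto N=N^\circ+c$ is the
identity plus a contraction, and is thus a diffeomorphism. In particular, the derivative of
$\tilde F$ above exists for almost every $(N^\circ,s)$. Integrate over
$N^\circ\sim N(0,\Sigma)$ and change variables to $N$. The result is
$E\{D\tilde F(N_m)u(N_m)\}$, where, for $\lambda$ of generation $k$,
\begin{equation}\label{lr}
u(N)[\lambda]=\int_0^1E(e[\lambda]\,\cL)\,ds,\qquad
\cL=\frac{\exp(c'\xi-\frac12c'\Sigma^{-1}c)}{\det(\Id+\Pi_{k,s}De)},\qquad
\xi=\Sigma^{-1}N .
\end{equation}
Here $e$ and $De$ are evaluated at the preimage $N^\circ$ of $N$, and the expectation is
over $x$ or $\gamma$. We evaluate \eqref{lr} at a regular $N$, with $y=\Psi(N)$.

\emph{Step 3: the shift by an observation.} Put
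\[
\chi_\lambda=\eta+\delta\,\one(|R-Z'b_\lambda|\le2\eta),\qquad
\chi^{(k)}=\sum_{\lambda\in\cT_k}\chi_\lambda .
\]
The value $e(\lambda)$ is $\bar g_\lambda(x;\cdot)$ at a point within $O(1)$ of
$y(\lambda)$. Such a change moves $b_\lambda$ by only $O(1/n)$, so
\begin{equation}\label{close}
|e(\lambda)-\bar\phi(\lambda)|+|De(\lambda)|\lesssim\chi_\lambda .
\end{equation}
By \eqref{theta}, the strips $|R-Z'b_{\lambda^*}|\le2\eta$, $\lambda^*\in\cT_k$, are
disjoint. At most three of them meet the slab of $I_\lambda$ when $\lambda$ has generation
$k\geq1$, and $|\bar\phi[\lambda]|\lesssim\ell_k$ outside that slab. Since
$E_x\chi^{(k)}\lesssim\eta/\ell_k$, it follows that, for $\lambda$ of any generation $k$,
\begin{equation}\label{chi}
E_x|e[\lambda]-\bar\phi[\lambda]|\lesssim\eta,\qquad\chi^{(k)}\lesssim1,\qquad
E_x\{|\bar\phi[\lambda]|\,\chi^{(k)}\}\lesssim\eta .
\end{equation}

By \eqref{close}, the absolute coordinates of $c-\Pi_{k,s}\bar\phi$ sum to $O(\chi^{(k)})$
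in each generation. By \eqref{bv}, those of $c$ sum to $O(1)$. Both vectors have zero
coordinates beyond generation $k$. As $\sigma_l\ge\sigma_k\ge L^3$ for $l\le k$,
\begin{equation}\label{cm}
|c'\xi|\lesssim L^2/\sigma_k,\qquad c'\Sigma^{-1}c\lesssim L/\sigma_k^2,\qquad
|(c-\Pi_{k,s}\bar\phi)'\xi|\lesssim\chi^{(k)} .
\end{equation}
The first two bounds also hold with $\Pi_{k,s}\zeta$ in place of $c$.

We compute the determinant in the basis of values, where $De$ is block diagonal. Put
$A=\Pi_{k,s}De$. The operator $A^{j-1}\Pi_{k,s}$ has norm at most $2^{1-j}$, and its
columns outside $\cT_k$ vanish. Hence
$|\mathrm{tr}A^j|\le d\,2^{1-j}\sum_{\lambda\in\cT_k}|De(\lambda)|$, and the logarithmic
series gives $|\log\det(\Id+A)|\lesssim\chi^{(k)}$. Consequently $\cL\lesssim1$ and
\[
\cL=1+(\Pi_{k,s}\bar\phi)'\xi+O(\chi^{(k)}+L^4/\sigma_k^2).
\]
Using $E_x\bar\phi=0$, \eqref{bv} and \eqref{chi}, we conclude that
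\begin{equation}\label{datashift}
E_x(e[\lambda]\cL)=(\Gamma^y\Pi_{k,s}\xi)[\lambda]+O(\eta+L^4\ell_k/\sigma_k^2).
\end{equation}

\emph{Step 4: the Gaussian shift.} Now $c=\Pi_{k,s}\gamma$ and the determinant is 1.
Gaussian integration by parts in $\gamma$ gives
\[
E(\gamma[\lambda]\cL)=E_x\{\zeta[\lambda](\Pi_{k,s}\zeta)'\}\;E\{(\xi-\Sigma^{-1}c)\cL\}.
\]
Since $\gamma$ and $\zeta$ have the same covariance, \eqref{cm} yields
$\mathrm{var}(c'\xi)\lesssim L^4/\sigma_k^2$ and $E(c'\Sigma^{-1}c)\lesssim L/\sigma_k^2$.
Therefore $E\cL^2\lesssim1$ and $|E\cL-1|\lesssim L^2/\sigma_k$. By the Cauchy--Schwarz
inequality, $|(\Pi_{k,s}\zeta)'\Sigma^{-1}E(c\cL)|\lesssim L/\sigma_k^2$. With \eqref{bv}
we get
\begin{equation}\label{gaussshift}
E(\gamma[\lambda]\cL)=(\Gamma\Pi_{k,s}\xi)[\lambda]+O(L^4\ell_k/\sigma_k^2).
\end{equation}
At regular points, let $u_m$ be the difference of the two fields \eqref{lr}. Then
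\eqref{vel} follows from \eqref{datashift}, \eqref{gaussshift} and \eqref{Sigma}.

\emph{Step 5: irregular points.} Undoing the change of variables, their contribution for
each $k$ and $s$ is at most a constant times
$\mathrm{Lip}(F)\,E\{\|e\|\one(N^\circ+c\text{ is not regular})\}$. For both shifts,
$\|c\|\le L$ and $c'\Sigma^{-1}c\le1$ w.o.p. For $e_x$ this follows from \eqref{cm}, whose
derivation applies equally with $y=\Psi(N^\circ)$. For $\gamma$ it follows from Gaussian
tail bounds, since $E(c'\Sigma^{-1}c)\lesssim L^{-5}$. By \eqref{stable} and the
Cauchy--Schwarz inequality, the contribution is negligible.
\end{proof}

It remains to bound $\Gamma^y-\Gamma$. Let $H(v)=1/P(R^C\le v)$, so that
$E(w^2\mid T,Z)=H(R)$ on $\{T<t_0\}$. This function is bounded and nonincreasing, and
$H(v)-H(v^*)\asymp P(v<R^C\le v^*)$ for $v<v^*$. For $J=[\lambda_a,\lambda_b]\subset\Lambda$,
define
\[
D_J(\theta)=E\Big[ZZ'\int_{Z'\beta_{\lambda_a}}^{Z'\beta_{\lambda_b}}
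\{H(v+Z'\theta)-H(v)\}f(v|Z)\,dv\Big].
\]
By \eqref{order}, there is a constant $c_0$ such that
$Z'(\beta_{\lambda+c_0h}-\beta_\lambda)$ exceeds both $h$ and every
$|Z'\{b_{\lambda^*}(y)-\beta_{\lambda^*}\}|$. Let $J^+$ and $J^-$ be obtained by moving each
endpoint of $J$ outward and inward, respectively, by $c_0h$. By Fubini's theorem, $D_J$ is
Lipschitz with constant $O(1)$, and
\begin{equation}\label{Dbound}
|D_J(\theta)|\lesssim\min(h,|J|)\,\nu(J^+)\qquad\text{for }\theta=b_\lambda(y)-\beta_\lambda .
\end{equation}
Write $\rho=\rho_n(\Lambda_n^+)$. Since $|J^+|\asymp\max(h,|J|)$,
\begin{equation}\label{nubound}
\min(h,|J|)\,\nu(J^+)\lesssim\rho\min(h,|J|)\max(h,|J|)^{1/2}\le\rho h|J|^{1/2}.
\end{equation}

\begin{lemma}\label{cov}
Let $y\in\cG$, let $\lambda$ have generation $k$, and let $l\le k$. The $d\times d$ blocks
of $\Gamma^y-\Gamma$ satisfy
\[
\sum_{\lambda^*\text{ of generation }l}|(\Gamma^y-\Gamma)[\lambda,\lambda^*]|
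\lesssim\rho h\ell_l^{1/2}.
\]
The blocks $[\lambda_1,\lambda_1]$ and $[\lambda_2,\lambda_1]$ are $O(h)$, and the block
$[\lambda_2,\lambda_2]$ equals $D_I(\theta_{\lambda_1})+O(h|I|^{1/2})$.
\end{lemma}

\begin{proof}
Let $\alpha_0$ denote $\alpha$ for $y=0$. Then
\[
\Gamma^y-\Gamma=E_x(\alpha\alpha'-\alpha_0\alpha_0')+E_x\{(\alpha-\alpha_0)\psi'\}
+E_x\{\psi(\alpha-\alpha_0)'\}-\mu\mu' .
\]
We bound the contribution of each term to the sum, starting from the last. The fourth term
contributes $O(h\ell_k^{1/2}\cdot h\ell_l^{-1/2})=O(h^2)=O(h\ell_l^{1/2})$.

The vector $\alpha-\alpha_0$ vanishes unless $\delta=1$, so \eqref{second} applies in the
second and third terms. Also, by \eqref{theta},
$E_x|(\alpha-\alpha_0)[\lambda]|\lesssim\min(h,\ell_k)$. The third term thus contributes
$O(h\ell_k)$ if $k\le1$. If $k\ge2$, its contribution is at most of order
\[
\ell_k\nu(I_\lambda)\min(h,\ell_l)/\ell_l\le\nu(I_\lambda)\min(h,\ell_k)
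\lesssim\rho h\ell_k^{1/2},
\]
by \eqref{nubound}. When $\delta=1$, the sum of $|\psi[\lambda^*]|$ over generation $l$ is
$O(\ell_l)$, because $\nu$ has mass at most one. The second term therefore contributes
$O(h\ell_l)$.

The first term is $O(h)$ if $k=0$, and it vanishes if $l=0<k$. Let $1\le l\le k$. The
coordinate $\alpha[\lambda]$ equals $wZ$ on the slab of $I$ if $k=1$, and it equals
$\pm wZ/2$ on the slabs of the two halves of $I_\lambda$ if $k\ge2$. As the hyperplanes are
ordered, only the $\lambda^*$ with $I_\lambda\subset I_{\lambda^*}$ contributes. The
corresponding block is a combination, with bounded coefficients, of at most two matrices
\[
E\Big[ZZ'\Big\{\int_{Z'b_{\lambda_a}}^{Z'b_{\lambda_b}}
-\int_{Z'\beta_{\lambda_a}}^{Z'\beta_{\lambda_b}}\Big\}H(v)f(v|Z)\,dv\Big],
\]
where $J=[\lambda_a,\lambda_b]$ is a cell of $\cT_k$. For $k=l=1$ it is exactly this
matrix with $J=I$. Replace $\theta_{\lambda_b}$ by $\theta_{\lambda_a}$, at a cost of
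$O(h\ell_k^{1/2})$. Translate the first integral by $Z'\theta_{\lambda_a}$, and replace
$f(v+Z'\theta_{\lambda_a}|Z)$ by $f(v|Z)$, at a cost of $O(h\ell_k)$. What remains is
$D_J(\theta_{\lambda_a})$, to which \eqref{Dbound} and \eqref{nubound} apply.
\end{proof}

\begin{center}
{\bf Appendix C: Strong Approximation of $Q_n$ and $\hat\beta_\lambda$}
\end{center}

At a regular point, $|\xi[\lambda^*]|\le L\{(n-m+1)\ell_l\}^{-1/2}$ for $\lambda^*$ of
generation $l$. Lemmas \ref{step} and \ref{cov} therefore give $\|u_m\|\le\epsilon_m$ for
nonrandom $\epsilon_m$ with
\begin{equation}\label{eps}
\epsilon_m\lesssim L\Big\{\frac{\rho hL^2}{\sqrt{n-m+1}}+\eta+\frac{L^4}{n-m+1}\Big\},
\qquad\sum_{m=1}^n\epsilon_m\lesssim\rho L^{21}.
\end{equation}
This holds for every admissible $I$ and $K$. Now take $I=\Lambda$, and choose $K$ with
$L^{40}\le n\ell_K<2L^{40}$.

Put $\tau=\rho L^{22}$ and $\Upsilon(t)=(1+e^{-t})^{-1}$. The derivative of $\Upsilon$
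satisfies $\dot\Upsilon(t+u)\le e^{|u|}\dot\Upsilon(t)$. For a nonempty closed set $A$, let
\[
F_t(y)=\Upsilon\Big(\frac{t-\mathrm{dist}(y,A)}{\tau}\Big),\qquad U_m(t)=EF_t(y_m),
\]
with the distance taken in $\|\cdot\|$. The norm of $DF_t$ is at most $\partial_tF_t$. Since
$\|y_m-z_m\|\lesssim1$ w.o.p.\ and $D\Psi_{m-1}$ has norm at most 2, \eqref{flow} gives
\[
U_m(t)-U_{m-1}(t)\le3\epsilon_m\dot U_m(t)+\text{negligible}.
\]
As $\epsilon_m/\tau\to0$, we also have
$U_m(t)-U_m(t-4\epsilon_m)\ge3\epsilon_m\dot U_m(t)$. Hence
$U_m(t-4\epsilon_m)\le U_{m-1}(t)$ up to a negligible term. Iterating, and using
$4\sum\epsilon_m\le\tau$, we find that $U_n(t-\tau)\le U_0(t)$ up to a negligible term. The
choice $t=\tau(L^2+1)$ yields, uniformly in $A$,
\[
P(y_n\in A)\le P\{\mathrm{dist}(y_0,A)\le3\tau L^2\}+\text{negligible}.
\]

Strassen's theorem (Dudley, 2002, Section 11.6) states that if two laws on a complete
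separable metric space satisfy
$P_1(A)\le P_2\{\mathrm{dist}(\cdot,A)\le t\}+\epsilon$ for all closed $A$, then they have a
coupling under which the distance exceeds $t$ with probability at most $\epsilon$. Thus
$y_n$ and $y_0$ can be coupled within $3\rho L^{24}$ w.o.p. Moreover, $y_0$ can be coupled
with $-\sqrt n\,\GG$ on $\cT_K$ within $O(L^5)$ w.o.p. We glue these couplings to the data
by regular conditional distributions. By \eqref{ends}, this produces a copy of $\GG$ with
$\|\hat y+\sqrt n\,\GG\|\lesssim\rho L^{24}$ on the grid, w.o.p.

On each cell of the grid, $\hat y$ oscillates by $O(L^{21})$ w.o.p., by \eqref{ymod}. So
does $\sqrt n\,\GG$, by Gaussian chaining, since the increments of $\GG$ have variance
$O(|\lambda-\lambda^*|)$. Multiplying by $n^{-1/2}B_\lambda^{-1}$ proves \eqref{upper}, and
hence the upper bound in \eqref{twosided}.

For part 2, repeat the argument with $g_\lambda(x;y)=\zeta(\lambda)$ and
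$b_\lambda=\beta_\lambda$ for all $y$. Then $y_n=-\sum_i\zeta_i-N_n$, the shift is
$e_x=\zeta$, and the first term of \eqref{vel} is zero. Hence \eqref{eps} holds with $1$ in
place of $\rho$. Equations \eqref{Qlin} and \eqref{osc} take the place of \eqref{ends} and
\eqref{ymod}. \qed

\begin{center}
{\bf Appendix D: Optimality of the Rate}
\end{center}

Write $\rho^-=\rho_n(\Lambda_n^-)$, and let $e_1$ be the first unit vector of
$\mathbb R^d$. We prove that
\begin{equation}\label{two}
d_n\gtrsim n^{-1/2}L^{-18d}\quad\text{always},\qquad
d_n\gtrsim n^{-1/2}\rho^-L^{-8}\quad\text{if }\rho^-\ge L^{27}.
\end{equation}
Together these give the lower bound in \eqref{twosided}, with $c_p=18d+28$.

\emph{Step 1: the first bound.} By \eqref{ymod}, w.o.p.\ $\hat\beta_\lambda$ stays within
$O(L^6/n)$ of $\hat\beta_{\lambda_L}$ for $\lambda\in[\lambda_L,\lambda_L+1/n]$. By
\eqref{count}, only $O(L^6)$ observations can be fitted exactly in this window. Being a
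basic solution, $\hat\beta_\lambda$ takes at most $M=\lceil L^{7d}\rceil$ values there. Take
equally spaced points $\omega_0,\dots,\omega_M$ spanning the window, and let
\[
F(W)=\min\Big[1,\ \min_{i\ne j}\big|e_1'\{W(\omega_i)-W(\omega_j)
+\sqrt n(\beta_{\omega_i}-\beta_{\omega_j})\}\big|\Big].
\]
This functional is 2-Lipschitz, and $F(W_n)=0$ w.o.p. For $W=\WW$, each difference is
normal with variance $\gtrsim1/(nM)$, by \eqref{bridge} and the Lipschitz property of
$B_\lambda^{-1}$. Hence $P\{F(\WW)<t\}\lesssim M^2t\sqrt{nM}$ for $t\le1$. It follows that
$EF(\WW)\gtrsim n^{-1/2}M^{-5/2}$, which proves the first bound in \eqref{two}.

\emph{Step 2: choice of an interval.} Assume $\rho^-\ge L^{27}$. Choose
$J\subset\Lambda_n^-$ with $|J|\ge n^{-1/2}$ and $\nu(J)\ge\rho^-|J|^{1/2}/2$. Let $J_j$ be
$J$ enlarged by $jc_0h$ at each end. Since $\nu(J)\ge n^{-1/4}$ and $\nu$ has mass at most
one, $\nu(J_{j+2})\le2\nu(J_j)$ for some $0\le j\le L$. Put
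$I=J_{j+1}=[\lambda_1,\lambda_2]\subset\Lambda$, $\ell=|I|$ and $\nu_0=\nu(I^-)$. As
$n^{-1/2}\le\ell\lesssim L^3|J|$,
\begin{equation}\label{choice}
\nu(I^+)\le2\nu_0,\qquad\nu_0/\sqrt\ell\gtrsim\rho^-L^{-3/2}.
\end{equation}
We apply Appendix B with this $I$ and $K=1$.

\emph{Step 3: a cubic test function.} Let $V_0=n^{-1}\mathrm{var}\{y_0(\lambda_1)\}$, whose
eigenvalues are $\asymp1$, and put $\vartheta=V_0^{-1}B_{\lambda_1}e_1$. Let $p_0$ and
$p_1$ be the projections of $\mathbb R$ onto the symmetric intervals of radii
$2|\vartheta|L^2\sqrt n$ and $2L^2\sqrt{n\ell}$. Define
\[
F(y)=p_0(\vartheta'y[\lambda_1])\,\{p_1(e_1'y[\lambda_2])\}^2 .
\]
The truncations are inactive near $\cG$. We have $\sup|F|\lesssim L^6n^{3/2}\ell$ and
$\mathrm{Lip}(F)\lesssim L^4n\sqrt\ell$. Since $F$ is odd, its mean is zero under every
centered Gaussian law.

Let $\bar D(y)=D_I\{b_{\lambda_1}(y(\lambda_1))-\beta_{\lambda_1}\}$. By \eqref{Dbound} and
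\eqref{choice}, $|\bar D|\lesssim h\nu_0$. By \eqref{vel} and the last statement of Lemma
\ref{cov}, $u_m$ splits at regular points into two parts. The first has value $0$ at
$\lambda_1$ and value $\frac12\bar D(z_m)\xi[\lambda_2]$ at $\lambda_2$. The second obeys
\eqref{eps} with $1$ in place of $\rho$, so it contributes $O(L^{25}n\sqrt\ell)$ to the sum
of \eqref{flow} over $m$. In the contribution of the first part, replace $D\Psi_{m-1}$ by
$-\Id$. The total cost is at most of order
\[
L^{-9}\cdot L^4n\sqrt\ell\cdot h\nu_0\sum_{m=1}^n\frac{L}{\sqrt{(n-m+1)\ell}}
\lesssim L^{-2}n\nu_0 .
\]
The restriction to regular points and to $\mathcal E_{m-1}$ can then be removed at
negligible cost, since the variables involved have polynomially bounded moments. Therefore
\[
EF(y_n)=-\sum_{m=1}^nE\big\{p_0(\vartheta'z_m[\lambda_1])\,(e_1'z_m[\lambda_2])\,
e_1'\bar D(z_m)\xi[\lambda_2]\big\}+O(L^{-2}n\nu_0+L^{25}n\sqrt\ell).
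\]

Integrate by parts in $N_m[\lambda_2]$, holding $N_m[\lambda_1]$ and the data fixed.
Neither $z_m[\lambda_1]$ nor $\bar D(z_m)$ depends on this coordinate, and the derivative of
$z_m[\lambda_2]$ is $-\Id+O(L^{-9})$. The $m$th term, including its sign, thus equals
$E\Theta(z_m)+O(L^{-5}\nu_0)$, where
\[
\Theta(y)=p_0(\vartheta'y(\lambda_1))\,e_1'\bar D(y)e_1 .
\]
The function $\Theta$ is $O(L^4)$ and has Lipschitz constant $O(h)$. By Lemma \ref{step},
\eqref{eps} and $\rho\le2n^{1/4}$,
\[
|E\Theta(z_m)-E\Theta(y_0)|\lesssim h\rho L^{21}\lesssim L^{23}\sqrt\ell .
\]
Using also \eqref{ends}, we arrive at
\begin{equation}\label{third}
EF(\hat y)=nE\Theta(y_0)+O(L^{-2}n\nu_0+L^{25}n\sqrt\ell).
\end{equation}

\emph{Step 4: the Gaussian expectation.} In $E\Theta(y_0)$ the truncations $p_0$ and
$\varpi$ can be removed at negligible cost. For a fixed covariate value $z$, the variable
$X_z=n^{-1}z'B_{\lambda_1}^{-1}y_0(\lambda_1)$ is centered normal with variance
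$v_z\asymp1/n$. Its covariance with $\vartheta'y_0(\lambda_1)$ is $z'e_1=1$. Hence
$E\{\vartheta'y_0(\lambda_1)\mid X_z\}=X_z/v_z$. Since $H$ is nonincreasing, up to a
negligible term,
\[
-E\Theta(y_0)=\int E\Big\{\frac{|X_z|}{v_z}\int_{z'\beta_{\lambda_1}}^{z'\beta_{\lambda_2}}
|H(v+X_z)-H(v)|f(v|z)\,dv\Big\}P(Z\in dz).
\]
When $|X_z|\le h$, condition (iii) and Fubini's theorem bound the inner integral below by a
positive constant times
\[
|X_z|\,P(z'\beta_{\lambda_1}+h\le R^C\le z'\beta_{\lambda_2}-h).
\]
By the choice of $c_0$, the integral of this probability over $z$ is at least
$\nu(I^-)=\nu_0$. Also $E\{X_z^2\one(|X_z|\le h)\}\ge v_z/2$. Thus
$-E\Theta(y_0)\gtrsim\nu_0$.

By \eqref{choice} and $\rho^-\ge L^{27}$, the remainder in \eqref{third} is $o(n\nu_0)$.
Hence $|EF(\hat y)|\gtrsim n\nu_0$. Finally,
$\hat y(\lambda)=\sqrt nB_\lambda W_n(\lambda)$. As a functional of $W_n$, $F(\hat y)$ has
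supremum and Lipschitz constant $O(L^6n^{3/2}\sqrt\ell)$, and the same functional has mean
zero at $\WW$. Therefore
\[
d_n\gtrsim\frac{\nu_0}{L^6\sqrt{n\ell}}\gtrsim n^{-1/2}\rho^-L^{-8}.
\]
This is the second bound in \eqref{two}, and the proof of the Theorem is complete. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Aly, E.-E. A. A., Cs\"org\H{o}, M. and Horv\'ath, L. (1985). Strong approximations of
the quantile process of the product-limit estimator. {\it J. Multivariate Anal.} 16,
185--210.
\item Balmert, L. C., Li, R., Peng, L. and Jeong, J.-H. (2020). Quantile regression on
inactivity time. arXiv:2004.06022.
\item Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019).
Conditional quantile processes based on series or many regressors. {\it J. Econometrics}
213, 4--29.
\item Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances
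with application to the multivariate central limit theorem. {\it Probab. Theory Related
Fields} 178, 827--860.
\item Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for
martingale transforms. {\it Ann. Probab.} 12, 647--702.
\item Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic
integrals. {\it Ast\'erisque} 157--158, 75--94.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest,
adaptive confidence bands. {\it Ann. Statist.} 42, 1787--1818.
\item Dudley, R. M. (2002). {\it Real Analysis and Probability}. Cambridge University
Press.
\item He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2022). Scalable estimation and inference
for censored quantile regression process. arXiv:2210.12629.
\item Huang, Y., Ma, H., Zhang, B. and Zheng, Q. (2026). Censored quantile regression for
streaming data. arXiv:2612.04839.
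\item Kiefer, J. (1970). Deviations between the sample quantile process and the sample df.
In {\it Nonparametric Techniques in Statistical Inference}, 299--319. Cambridge University
Press.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of
independent RV's, and the sample DF. I. {\it Z. Wahrsch. Verw. Gebiete} 32, 111--131.
\item Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev
and transport inequalities. {\it Geom. Funct. Anal.} 25, 256--306.
\item Major, P. and Rejt\H{o}, L. (1988). Strong embedding of the estimator of the
distribution function under random censorship. {\it Ann. Statist.} 16, 1113--1132.
\item Peng, L. and Fine, J. P. (2009). Competing risks quantile regression. {\it J. Amer.
Statist. Assoc.} 104, 1440--1453.
\item Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes.
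{\it Ann. Statist.} 40, 1714--1736.
\end{list}

\end{document}
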